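\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\argmin}{argmin}

\title{Hessian-driven Damping Bounds the Length of Inertial Trajectories in Quasiconvex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Hessian-driven damping is added to inertial gradient systems in order to suppress oscillations. We prove that it does so on every quasiconvex function, with oscillation measured by the distance traveled. For all $\alpha,\beta>0$, the trajectories of $\ddot x+\alpha\dot x+\beta\frac{d}{dt}\nabla h(x)+\nabla h(x)=0$ have length at most a constant times the distance from the initial state to the solution set. The constant depends only on the dimension and on $\alpha\beta$, and is the same for all continuously differentiable quasiconvex functions $h$. The Hessian term is indispensable: for $\beta=0$ we construct such a function on $\R^2$ with a convergent trajectory of infinite length. For strongly quasiconvex functions, we deduce exponential convergence for all positive damping parameters, without quasar-convexity or Lipschitz continuity of the gradient. Finally, the Heavy Ball and Nesterov methods with Hessian correction are shown to generate paths of finite length on all quasiconvex functions with a minimizer and a Lipschitz gradient.

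\medskip
\noindent{\small\emph{Keywords}: Quasiconvex optimization; Dynamical systems; Hessian-driven damping; Oscillations; Rectifiability; Exponential convergence.}
\end{abstract}

\section{Introduction}

Consider a continuously differentiable function $h:\R^n\to\R$ and the problem
\begin{equation}\label{prob}
\min_{x\in\R^n}h(x),
\end{equation}
under the sole structural assumption that $h$ is \emph{quasiconvex}, that is, its sublevel sets are convex. This class is classical in economics \cite{AE}, and it contains the convex functions as well as Polyak's strongly quasiconvex functions \cite{P66}. Its members may alternate between plateaus and arbitrarily steep walls.

The gradient flow $\dot x=-\nabla h(x)$ is insensitive to such changes of slope. By a theorem of Manselli and Pucci \cite{MP}, the length of an orbit is at most $C(n)$ times its diameter, whatever the quasiconvex function is. The reason is that orbits are \emph{self-contracted}: they approach each of their future points monotonically \cite{DDDL,DLS,ST}.

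Inertia destroys this property. For the Heavy Ball with Friction (HBF) system \cite{P64},
\begin{equation}\label{HBF}
\ddot x(t)+\alpha\dot x(t)+\nabla h(x(t))=0,
\end{equation}
convergence results are available in the convex \cite{Alv} and quasiconvex \cite{GM} cases. However, already for $h(x)=\lambda x^2/2$ with $\lambda$ large, the distance traveled is of order $\sqrt\lambda/\alpha$ times the initial error. Alvarez, Attouch, Bolte and Redont \cite{AABR} introduced the system
\begin{equation}\label{DIN}
\ddot x(t)+\alpha\dot x(t)+\beta\nabla^2h(x(t))\dot x(t)+\nabla h(x(t))=0
\end{equation}
to damp these oscillations, and many algorithms have been derived from it (see, e.g., \cite{ACFR}).

Hadjisavvas, Lara, Marcavillaca and Vuong \cite{HLMV}, continuing \cite{LMV}, studied \eqref{DIN} and two of its discretizations for strongly quasiconvex functions. They proved exponential convergence to the minimizer $\overline x$ for a restricted range of $(\alpha,\beta)$, provided that
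\begin{equation}\label{quasar}
\ip{\nabla h(x)}{x-\overline x}\ge\kappa\,(h(x)-h(\overline x))
\end{equation}
along trajectories for some $\kappa>0$. They also showed that strong quasiconvexity does not imply \eqref{quasar}, which remains an assumption in the later work \cite{GSH}. The reduction of oscillations is observed numerically in \cite{HLMV}, and the behavior of the methods beyond strong quasiconvexity is left for future research.

The usual evidence that Hessian-driven damping suppresses oscillations consists of such experiments, explicit solutions for quadratics, and weighted $L^2$ estimates of the gradient \cite{ACFR,HLMV}. We ask instead whether it restores what inertia has destroyed, namely a bound on the length that does not depend on the function. Our results are the following.
\begin{itemize}
\item \emph{Uniform length bound} (Theorem \ref{thm:main}). For all $\alpha,\beta>0$, every quasiconvex $h$ with a minimizer, and every trajectory of \eqref{DIN},
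\[
\int_0^{\infty}\|\dot x\|\,dt\le C(n,\alpha\beta)\Big(\dist(x(0),\argmin h)+\frac{\|\dot x(0)+\beta\nabla h(x(0))\|}{\alpha}\Big).
\]
\item \emph{Necessity of the Hessian term} (Theorem \ref{thm:counter}). For $\beta=0$ the length can be infinite. Thus, for $n\ge2$, $\alpha>0$ and $\beta\ge0$, all trajectories on all $C^1$ quasiconvex functions with a minimizer have finite length \emph{if and only if} $\beta>0$.
\item \emph{Exponential convergence} (Corollary \ref{cor:exp}). For strongly quasiconvex functions, both \eqref{quasar} and the restrictions on $\alpha,\beta>0$ can be dropped. The rate depends on $h$ only through its modulus.
\item \emph{Algorithms} (Theorem \ref{thm:alg}). Both methods of \cite{HLMV} generate paths of finite length on quasiconvex functions with a minimizer and a Lipschitz gradient.
\end{itemize}

The length estimates that we know for \eqref{HBF}, \eqref{DIN} and their discretizations rely on a linear rate \cite{GBR} or on a Kurdyka--\L ojasiewicz inequality \cite{AABR,BBJ}. They therefore depend on $h$, and that inequality can fail even for smooth convex functions \cite{BDLM}. Convergence alone does not give finite length: Ryu \cite{Ryu} found a convex $C^1$ function on which the system with vanishing damping $3/t$ has a trajectory of infinite length. The theory of self-contracted curves does not apply either. Trajectories of \eqref{DIN} may climb and return to earlier positions, which the relaxed notions of \cite{DDD} also exclude.

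Section \ref{sec:pre} collects preliminary facts, and Section \ref{sec:crit} proves a rectifiability criterion for curves that need not descend. Section \ref{sec:cont} treats the continuous system. Its main step is a bound on the kinetic energy that involves only the size of the arc, and neither the values nor the slopes of $h$. Section \ref{sec:alg} deals with the algorithms, and Section \ref{sec:concl} lists open questions.

\section{Preliminaries}\label{sec:pre}

We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the Euclidean inner product and norm, $\B$ for the closed unit ball, and $P_V$ for the orthogonal projection onto a subspace $V$. The letters $C$ and $c$ denote positive constants that may change from line to line.

A function $h$ is strongly quasiconvex with modulus $\gamma>0$ if
\[
h(\lambda y+(1-\lambda)x)\le\max\{h(x),h(y)\}-\lambda(1-\lambda)\frac\gamma2\|x-y\|^2
\]
for all $x,y\in\R^n$ and $\lambda\in[0,1]$. It is quasiconvex if this holds with $\gamma=0$. In both cases, for differentiable $h$, letting $\lambda\downarrow0$ gives
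\begin{equation}\label{qcx}
h(y)\le h(x)\ \Longrightarrow\ \ip{\nabla h(x)}{y-x}\le-\frac\gamma2\|y-x\|^2 .
\end{equation}

We need three standard facts from convex geometry (see \cite{Sch}).

\begin{lemma}\label{lem:geo}
Let $Q\subseteq Q'$ be origin-symmetric convex bodies in $\R^n$.
\begin{itemize}
\item[$(i)$] If $X\subseteq RQ$ and $p-p'\notin\delta Q$ for all distinct $p,p'\in X$, then $X$ has at most $(1+2R/\delta)^n$ points.
\item[$(ii)$] If $\vol Q'\le2\vol Q$, then $Q'\subseteq2nQ$.
\item[$(iii)$] Every nonempty compact convex set $K$ contains a point $y$ such that $\ip{e}{q-q'}\le(n+1)\max_{p\in K}\ip{e}{p-y}$ for all $q,q'\in K$ and $e\in\R^n$.
\end{itemize}
\end{lemma}

\begin{proof}
For $(i)$, compare the volumes of the disjoint sets $p+\frac\delta2Q$ with that of $(R+\frac\delta2)Q$. For $(ii)$, let $s,s'$ be the support values of $Q,Q'$ at a unit vector $e$, and let $S$ be the area of $Q\cap e^\perp$. Central sections are the largest, so $\vol Q\le2sS$, while a double cone gives $\vol Q'\ge2s'S/n$. Hence $s'\le2ns$. For $(iii)$, take the centroid of $K$ in its affine hull, which satisfies $y-K\subseteq n(K-y)$.
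\end{proof}

The next observation will be used several times.

\begin{lemma}\label{lem:diam}
Let $x:[s,t]\to\R^n$ and $y\in x([s,t])$. Suppose that $\|x(r')-y\|\le\|x(r)-y\|+\omega$ whenever $s\le r\le r'\le t$. Then
\[
\diam x([s,t])\le2\|x(s)-y\|+2\omega\le2\|x(t)-x(s)\|+4\omega .
\]
\end{lemma}

\begin{proof}
Taking $r=s$ gives the first inequality. Taking $x(r)=y$ and $r'=t$ gives $\|x(t)-y\|\le\omega$, and hence the second.
\end{proof}

\section{A Rectifiability Criterion}\label{sec:crit}

Let $x,g:[0,T]\to\R^n$ with $g$ integrable, and set $m(I):=\int_I\|g\|$. We call $y$ a \emph{target} for an interval $I$ if
\[
\ip{g(t)}{y-x(t)}\le0\quad\text{for almost every }t\in I .
\]
The targets for $I$ form a convex set. When $g=\nabla h\circ x$ with $h$ quasiconvex, \eqref{qcx} shows that every $y$ with $h(y)\le\inf_Ih\circ x$ is a target. In particular, so is a \emph{lowest point} of $I$, by which we mean a minimizer of $h$ on $x(I)$.

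Fix a finite grid $0=t_0<\dots<t_N=T$. A \emph{block} is an interval $[t_i,t_j]$ with $i<j$, and a \emph{cell} is a block with $j=i+1$. Functions of blocks are given the value $0$ on empty or one-point intervals.

\begin{proposition}\label{prop:crit}
Let $\sigma,\nu,\mu$ be nonnegative functions of blocks. Assume that $\sigma$ is monotone under inclusion, that $\sigma(I)\ge\diam x(I)$, and that $\nu,\mu$ are additive over consecutive blocks. Suppose that, for some $A\ge1$:
\begin{itemize}
\item[\rm(A1)] Every block satisfies $\|\int_Ig\|+\nu(I)+\sqrt{\mu(I)}\le A\sigma(I)$, and every cell satisfies $m(I)\le A\sigma(I)$.
\item[\rm(A2)] Every block $I=[s,t]$ satisfies $\sigma(I)\le A\big(\|x(t)-x(s)\|+\nu(I)+\sqrt{\mu(I)}\big)$.
\item[\rm(A3)] For all blocks $B=[s,t]\subseteq J=[s,r]$ and every subspace $V\ne\R^n$, there is a target $y$ for $B$ with $\|y-x(s)\|\le A\sigma(J)$ and
\[
\sigma(J)\le A\Big(\dist(y-x(s),V)+\sigma(B)+\nu(J)+\int_J\|P_Vg\|\Big).
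\]
\end{itemize}
Then $m(I)\le C(n,A)\,\sigma(I)$ for every block $I$.
\end{proposition}

Here $\sigma$ is the size of an arc, and $\nu,\mu$ are error terms. Condition (A2) says that an arc cannot return to its starting point without paying for it. Condition (A3) supplies a new direction along which $g$ has almost constant sign. The proof is an induction on the number of such directions. An induction over directions also underlies the treatment of self-contracted curves in \cite{ST}.

\begin{proof}
All constants depend only on $n$ and $A$, unless indicated. By (A1), $\sigma(I)=0$ implies $m(I)=0$.

\smallskip
\emph{Step 1. For $\varepsilon\in\,]0,1[$, every block $I$ splits into at most $M(\varepsilon)$ consecutive blocks, each of which is a cell or has $\sigma\le\varepsilon\sigma(I)$.}

Let $D:=\sigma(I)>0$ and $\eta:=\varepsilon/(3A)$. Starting from the left, take the longest block (possibly a point) with $\nu\le\eta D$ and $\mu\le\eta^2D^2$, then one cell, and repeat. By additivity and (A1), there are at most $1+A/\eta+A^2/\eta^2$ rounds.

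Consider one of the blocks with small $\nu$ and $\mu$, and let $s_0$ be its left end. Let $s_0'$ be its \emph{last} grid point with $\|x(s_0')-x(s_0)\|\le\eta D$. Let $s_1$ be the next grid point, and repeat from $s_1$ until the block is exhausted. The points $x(s_i)$ are more than $\eta D$ apart, so there are at most $(1+2/\eta)^n$ of them. By (A2), $\sigma([s_i,s_i'])\le3A\eta D=\varepsilon D$, and each $[s_i',s_{i+1}]$ is a cell.

\smallskip
\emph{Step 2. The inductive statement.}

Put $\rho:=1/(4A^2)$. A \emph{$d$-frame} is a list of unit vectors $e_1,\dots,e_d$, each at distance at least $\rho$ from the span of the previous ones. Its Gram determinant is at least $\rho^{2d}$. Hence its span $V$ satisfies $\|P_Vu\|\le\Gamma\sum_i|\ip{u}{e_i}|$ for all $u$, with $\Gamma=\Gamma(n,A)$.

Call a block $I$ \emph{$(d,\varepsilon)$-monotone} if some $d$-frame satisfies $\ip{g}{e_i}\le\varepsilon\|g\|$ a.e.\ on $I$ for all $i$. In that case $|\ip{g}{e_i}|\le-\ip{g}{e_i}+2\varepsilon\|g\|$, and (A1) gives
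\begin{equation}\label{proj}
\int_I\|P_Vg\|\le n\Gamma\big(A\sigma(I)+2\varepsilon m(I)\big).
\end{equation}
We claim that for $d=n,n-1,\dots,0$ there are $\varepsilon_d,C_d>0$ such that $m(I)\le C_d\sigma(I)$ for all $(d,\varepsilon_d)$-monotone blocks. The case $d=0$ is the proposition. The case $d=n$ follows from \eqref{proj} with $\varepsilon_n:=1/(4n\Gamma)$.

Assume the claim for $d+1$. Let $I$ be $(d,\varepsilon_d)$-monotone, where $\varepsilon_d\le\varepsilon_{d+1}$ will be chosen last. Let $V$ be the span of its frame, and define the additive function
\[
\lambda(J):=\nu(J)+\int_J\|P_Vg\| .
\]

\emph{Step 3. There is $C'$, independent of $\varepsilon_d$, with the following property. If a block $J\subseteq I$ satisfies $\sigma(J)>0$ and $\lambda(J)\le\sigma(J)/(8A)$, then it has a final sub-block $J'$, possibly empty, such that}
\begin{equation}\label{halve}
\sigma(J')\le\tfrac12\sigma(J),\qquad m(J)\le C'\sigma(J)+m(J').
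\end{equation}

Let $D:=\sigma(J)$ and let $r$ be the right end of $J$. Split $J$ by Step 1 with $\varepsilon:=\min\{1/(8A),\varepsilon_{d+1}/(4A)\}$. Let $J'$ be the longest union of final pieces with $\sigma(J')\le D/2$.

Let $B=[s,t]$ be a piece that is neither a cell nor part of $J'$. Then $\sigma([s,r])>D/2$, so (A3) provides a target $y$ for $B$ with
\[
\frac{D}{4A}\le\dist(y-x(s),V)\le\|y-x(s)\|\le AD .
\]
Thus $e:=(y-x(s))/\|y-x(s)\|$ extends the frame to a $(d+1)$-frame. Almost everywhere on $B$,
\[
\ip{g}{y-x(s)}\le\ip{g}{x-x(s)}\le\varepsilon D\|g\|,
\]
whence $\ip{g}{e}\le\varepsilon_{d+1}\|g\|$. By the induction hypothesis, $m(B)\le C_{d+1}D$. Since cells have $m\le AD$, \eqref{halve} holds with $C':=M(\varepsilon)\max\{A,C_{d+1}\}$.

\smallskip
\emph{Step 4. Conclusion of the induction.}

Put $\Lambda:=2C'$ and $\Lambda':=8A(A+\Lambda)$. Let $s$ be the left end of $I$, and choose a grid point $r\in I$ maximizing $m([s,r])-\Lambda'\lambda([s,r])$. Then
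\begin{equation}\label{sun}
m(I)\le m([s,r])+\Lambda'\lambda(I),
\end{equation}
and every block $J_t:=[t,r]\subseteq I$ satisfies $\lambda(J_t)\le m(J_t)/\Lambda'$.

We show that $m(J_t)\le\Lambda\sigma(J_t)$ by induction on the number of cells. We may assume $\sigma(J_t)>0$. Removing the first cell and using (A1) gives $m(J_t)\le(A+\Lambda)\sigma(J_t)$, so $\lambda(J_t)\le\sigma(J_t)/(8A)$. Step 3 applies, and its final sub-block has fewer cells than $J_t$. Therefore
\[
m(J_t)\le C'\sigma(J_t)+\tfrac12\Lambda\sigma(J_t)=\Lambda\sigma(J_t).
\]
Combining this with \eqref{sun}, \eqref{proj} and (A1), we obtain
\[
m(I)\le\big(\Lambda+\Lambda'A(1+n\Gamma)\big)\sigma(I)+2n\Gamma\Lambda'\varepsilon_d\,m(I).
\]
The choice $\varepsilon_d:=\min\{\varepsilon_{d+1},1/(4n\Gamma\Lambda')\}$ completes the induction.
\end{proof}

As a first application, the Manselli--Pucci theorem is stable under integrable perturbations.

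\begin{corollary}\label{cor:pert}
Let $h$ be $C^1$ and quasiconvex, $b>0$, and $w$ integrable on $I=[s,t]$. Let $x$ be an absolutely continuous solution of $\dot x=w-bg$, where $g=\nabla h\circ x$. Then, for every $p\in\R^n$,
\begin{align}
\|x(t)-p\|&\le\|x(s)-p\|+\int_I\|w\|+\Big(2b\int_I\ip{g}{p-x}_+\Big)^{1/2},\label{p1}\\
\diam x(I)&\le2\|x(t)-x(s)\|+4\int_I\|w\|,\label{p2}\\
b\int_I\|g\|&\le C(n)\Big(\diam x(I)+\int_I\|w\|\Big).\label{p3}
\end{align}
\end{corollary}

\begin{proof}
Replacing $h$ by $bh$, we may take $b=1$. We have
\[
\tfrac{d}{dt}\|x-p\|^2\le2\|w\|\|x-p\|+2\ip{g}{p-x}_+ .
\]
Now \eqref{p1} follows from the Gronwall lemma \cite[Lemme A.5]{Br}, by which $u(t)^2\le c^2+2\int_s^t\varphi u$ for all $t$, with $u,c,\varphi\ge0$, implies $u(t)\le c+\int_s^t\varphi$. If $p$ is a lowest point of $I$, the last term in \eqref{p1} vanishes on every subinterval, and Lemma \ref{lem:diam} gives \eqref{p2}.

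Let $\eta>0$. For a block $J$, let $\Delta(J)$ be the sum of $\int\|g\|-\|\int g\|$ over its cells. Approximating $g$ in $L^1$ by step functions, choose a grid with $\Delta(I)\le\eta$. Set
\[
\nu(J):=\int_J\|w\|+\Delta(J),\qquad\mu:=0,\qquad\sigma(J):=\diam x(J)+\nu(J).
\]
Then $\|\int_Jg\|+\Delta(J)\le\sigma(J)$, which gives (A1), and \eqref{p2} gives (A2). For (A3), let $y$ be a lowest point of a block $J$ with left end $s'$. Then $\sigma(J)\le2\|y-x(s')\|+3\nu(J)$ by Lemma \ref{lem:diam}, while $\|P_V(y-x(s'))\|\le\int_J\|P_Vg\|+\nu(J)$. Proposition \ref{prop:crit} applies with $A=5$, and letting $\eta\downarrow0$ proves \eqref{p3}.
\end{proof}

\section{The Continuous System with Hessian-Driven Damping}\label{sec:cont}

Throughout this section, $h$ is $C^1$ and quasiconvex. As observed in \cite{AABR}, system \eqref{DIN} can be written without second derivatives. With $v:=\dot x+\beta\nabla h(x)$, it reads
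\begin{equation}\label{first}
\dot x=v-\beta\nabla h(x),\qquad\dot v=-\alpha v-(1-\alpha\beta)\nabla h(x).
\end{equation}
By a trajectory we mean any solution of \eqref{first}. Uniqueness is not needed.

Replacing $x(t)$ by $x(t/\alpha)$ and $h$ by $h/\alpha^2$, and putting $w(t):=v(t/\alpha)/\alpha$, we arrive at the normalized system
\begin{equation}\label{norm}
\dot x=w-bg,\qquad\dot w=-w-ag,
\end{equation}
where $g:=\nabla h\circ x$, $b:=\alpha\beta$ and $a:=1-b$. Put $z:=x+w$. For any fixed $y$, direct differentiation gives
\begin{align}
\dot z=-g,\qquad\tfrac{d}{dt}(bw-ax)&=-w,\label{i1}\\
\tfrac{d}{dt}\big(\|w\|^2+2ah(x)\big)&=-2\|w\|^2-2ab\|g\|^2,\label{i2}\\
\tfrac{d}{dt}\big(\|z-y\|^2+2h(x)\big)&=-2\ip{g}{x-y}-2b\|g\|^2,\label{i3}\\
\tfrac{d}{dt}\big(a\|z-y\|^2-\|w\|^2\big)&=2\|w\|^2-2a\ip{g}{x-y}.\label{i4}
\end{align}
Energies of this kind are standard for \eqref{DIN} (see \cite{AABR,ACFR}).

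In Subsections \ref{sub:kin}--\ref{sub:exp} we assume $b>0$, and constants depend only on $n$ and $b$. We measure the size of an arc by
\[
\sigma(I):=\diam x(I)+\max_I\|w\| .
\]
For $I=[s,t]$ and every subspace $V$, we have
\begin{align}
\|P_Vw(t)\|+\int_I\|P_Vw\|&\le\|w(s)\|+|a|\int_I\|P_Vg\|,\label{wg}\\
\sigma(I)&\le\|w(s)\|+(1+2|a|/b)\diam x(I).\label{wx}
\end{align}
The first inequality follows from $\frac{d}{dt}\|P_Vw\|\le-\|P_Vw\|+|a|\|P_Vg\|$. For the second, \eqref{i1} shows that $q:=bw-a(x-x(s))$ solves $b\dot q=-q-a(x-x(s))$, so that $\|q\|\le b\|w(s)\|+|a|\diam x(I)$ on $I$.

\subsection{Kinetic Energy Estimates}\label{sub:kin}

The aim of this subsection is the inequality $\int_I\|w\|^2\le C\sigma(I)^2$. The difficult case is $b<1$. There \eqref{i2} bounds the integral by the drop of $h$, which may be arbitrarily large on a small arc. We use instead the fact that kinetic energy can be gained only when the trajectory reaches a new lowest level.

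Let $0<b<1$, $I=[0,T]$ and $\tau:=b^2/32$. A time $s$ is a \emph{record} if $h(x(s))=\min_{[0,s]}h\circ x$. The records form a closed set. Put $s_0:=0$, and let $s_{k+1}$ be the first record in $[s_k+\tau,T]$, as long as there is one. This defines $s_0,\dots,s_N$. Set
\begin{gather*}
I_k:=[s_k,s_k+\tau]\cap I,\qquad p_k:=x(s_k),\\
\xi_k:=\max_{t\in I_k}\Big(\|x(t)-p_k\|-\int_{s_k}^t\|w\|\Big),\qquad\Xi:=\sum_{k=0}^N\xi_k^2 .
\end{gather*}
Thus $\xi_k\ge0$ is the part of the displacement that inertia does not account for. By \eqref{norm} and \eqref{p1}, for every $p\in\R^n$,
\begin{equation}\label{xi}
\xi_k\le\int_{I_k}\|g\|,\qquad\xi_k\le2\|p_k-p\|+\Big(2\int_{I_k}\ip{g}{p-x}_+\Big)^{1/2}.
\end{equation}

\begin{lemma}\label{lem:rec}
If $0<b<1$, then $\max_I\|w\|^2+\int_I\|w\|^2\le C(\|w(0)\|^2+\Xi)$.
\end{lemma}

\begin{proof}
Let $F(t):=\|w(t)\|^2+\int_0^t\|w\|^2$. If $t^*$ is the last record not exceeding $t$, then $h(x(t))\ge h(x(t^*))$, and \eqref{i2} gives $F(t)\le F(t^*)$. With $s_{N+1}:=T$, it follows by continuity that
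\begin{equation}\label{Fmax}
\max_{[s_k,s_{k+1}]}F=\max_{I_k}F,\qquad0\le k\le N .
\end{equation}

Fix $t=s_k+r\in I_k$. Write $\ell_k:=\|w(s_k)\|$ and $\omega:=\max_{[s_k,t]}\|w-w(s_k)\|$. By \eqref{i1},
\begin{equation}\label{bw}
bw(t)=bw(s_k)-\int_{s_k}^tw+a(x(t)-p_k),
\end{equation}
and $\|x(t)-p_k\|\le r(\ell_k+\omega)+\xi_k$. Applying this at all times of $[s_k,t]$ gives $b\omega\le2r(\ell_k+\omega)+\xi_k$. Since $r\le b^2/32$,
\begin{equation}\label{om}
\omega\le\frac{4r\ell_k+2\xi_k}{b}\le\frac{\ell_k}{8}+\frac{2\xi_k}{b}.
\end{equation}
Returning to \eqref{bw} and using $a+b=1$, we get
\[
b\|w(t)\|\le(b-r)\ell_k+r\omega+a(r\ell_k+r\omega+\xi_k)\le b(1-r)\ell_k+2r\omega+\xi_k .
\]
The first bound in \eqref{om} now yields
\[
\|w(t)\|\le\Big(1-r+\frac{8r^2}{b^2}\Big)\ell_k+\frac{2\xi_k}{b}\le\Big(1-\frac{3r}4\Big)\ell_k+\frac{2\xi_k}{b}.
\]
As $(1-3r/4)^2+r\le1$, we deduce $\max_{I_k}F\le F(s_k)+C(\ell_k\xi_k+\xi_k^2)$. By \eqref{Fmax}, the number $M:=\max_IF$ satisfies
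\[
M\le\|w(0)\|^2+C\sum_k\ell_k\xi_k+C\,\Xi .
\]

By \eqref{om}, $\ell_k\le2\min_{I_k}\|w\|+C\xi_k$. The intervals $I_k$ with $k<N$ have length $\tau$ and do not overlap, and $\ell_N^2\le M$. Hence $\sum_k\ell_k^2\le C(M+\Xi)$, and
\[
M\le\|w(0)\|^2+C\sqrt{(M+\Xi)\,\Xi}+C\,\Xi .
\]
Young's inequality gives $M\le2\|w(0)\|^2+C\,\Xi$.
\end{proof}

We next bound $\Xi$ geometrically. Grouping nested convex sets by volume and testing against a centroid is a device familiar from cutting-plane methods and from convex body chasing \cite{ABCGL}.

\begin{proposition}\label{prop:kin}
For every $b>0$, every solution of \eqref{norm} on a compact interval $I$ satisfies $\int_I\|w\|^2\le C\sigma(I)^2$.
\end{proposition}

\begin{proof}
If $b\ge1$, then $a\le0$, and it suffices to integrate \eqref{i4} with $y$ a lowest point of $I$. So let $b<1$, $I=[0,T]$, $D:=\sigma(I)>0$ and $W:=\int_I\|w\|^2$. Note that $\xi_k\le D$.

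Fix an integer $j\ge1$ and $\delta\in\,]0,1/8]$. Put $r:=2^{1-j}D$ and $\mathcal N_j:=\{k:r/2<\xi_k\le r\}$. Define
\[
K_k:=\conv\{p_k,\dots,p_N\},\qquad Q_k:=K_k-K_k+r\B .
\]
The symmetric convex bodies $Q_k$ decrease with $k$, and $r\B\subseteq Q_k\subseteq2^jr\B$. Group the indices $0,\dots,N$ according to the integer part of $\log_2(\vol Q_k/\vol r\B)$. This gives at most $jn+1$ groups of consecutive indices.

Consider a group $\{i,\dots,l\}$. By Lemma \ref{lem:geo}$(ii)$, $Q_i\subseteq2nQ_l$, so $p_i,\dots,p_l\in p_l+2nQ_l$. Call an index $k$ of the group \emph{exceptional} if there is no $k'$ with $k<k'\le l$ and $p_k-p_{k'}\in\delta Q_l$. By Lemma \ref{lem:geo}$(i)$, at most $(1+4n/\delta)^n$ indices are exceptional.

Let $y\in K_l$ be given by Lemma \ref{lem:geo}$(iii)$, and let $k\in\mathcal N_j$ be a nonexceptional index of the group. There are $k'>k$ and $q,q'\in K_l$ such that the point
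\[
p:=p_{k'}+\delta(q-q')
\]
satisfies $\|p_k-p\|\le\delta r$. By the definition of records, $p_{k'}$ is a target for $I_k$, and all points of $K_l$ are targets for $[0,s_l]\supseteq I_k$. Hence, on $I_k$,
\[
\ip{g}{p-x}\le\delta\ip{g}{q-q'}\le\delta(n+1)\ip{g}{x-y},
\]
and the last expression is nonnegative on all of $[0,s_l]$. Since $2\delta r\le\xi_k/2$, inequality \eqref{xi} gives
\[
\xi_k^2\le8\delta(n+1)\int_{I_k}\ip{g}{x-y}.
\]
On the other hand, $\|z-y\|\le D$ and $\|w\|\le D$, so \eqref{i4} gives
\[
a\int_{s_i}^{s_l}\ip{g}{x-y}\le\int_{s_i}^{s_l}\|w\|^2+D^2 .
\]

The intervals $[s_i,s_l]$ of different groups are disjoint. Summing over the groups, and using $\xi_k\le r$ for the exceptional indices, we find
\[
\sum_{k\in\mathcal N_j}\xi_k^2\le C\delta\,(W+jD^2)+Cj\delta^{-n}4^{-j}D^2 .
\]
Choose $\delta=\delta_0j^{-3}$ with $\delta_0\le1/8$ and sum over $j$. The result is $\Xi\le C\delta_0W+C\delta_0^{-n}D^2$. By Lemma \ref{lem:rec}, $W\le C(D^2+\Xi)$, and a sufficiently small $\delta_0$ gives $W\le CD^2$.
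\end{proof}

\subsection{Uniform Length Bound}\label{sub:main}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $\alpha,\beta>0$. There is a constant $C$, depending only on $n$ and $\alpha\beta$, with the following property. For every $C^1$ quasiconvex function $h:\R^n\to\R$ and every solution of \eqref{first} on $[0,T]$, the quantity
\[
\mathcal L(T):=\int_0^T\Big(\|\dot x(t)\|+\frac1\alpha\|\nabla h(x(t))\|\Big)dt
\]
satisfies
\begin{itemize}
\item[$(a)$] $\mathcal L(T)\le C\big(\diam x([0,T])+\|v(0)\|/\alpha\big)$;
\item[$(b)$] $\mathcal L(T)\le C\big(\|x(0)-y\|+\|v(0)\|/\alpha\big)$ whenever $h(y)\le\min_{[0,T]}h\circ x$.
\end{itemize}
Consequently, if $\argmin h\ne\emptyset$, then every maximal solution is global, satisfies
\[
\mathcal L(\infty)\le C\big(\dist(x(0),\argmin h)+\|v(0)\|/\alpha\big),
\]
and $x(t)$ converges to a critical point of $h$.
\end{theorem}

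\begin{proof}
We work with \eqref{norm}, for which $\mathcal L=\int(\|\dot x\|+\|g\|)$. By \eqref{wg},
\begin{equation}\label{Lg}
\mathcal L(T)\le\|w(0)\|+C\int_0^T\|g\| .
\end{equation}
If $b=1$, then $w(t)=e^{-t}w(0)$, and $(a)$ and $(b)$ follow from \eqref{p3} and \eqref{p1}. We therefore assume $a\ne0$.

\smallskip
\emph{Proof of $(a)$.} In view of \eqref{Lg} and \eqref{wx}, it suffices to verify the hypotheses of Proposition \ref{prop:crit} for $\sigma$.

On any interval $I=[s,t]$, relation \eqref{i1} gives
\[
|a|\|x(t)-x(s)\|\le b\|w(s)\|+b\|w(t)\|+(t-s)\sigma(I).
\]
Together with \eqref{p2} and \eqref{wx}, this yields $\sigma(I)\le C(\|w(s)\|+\|w(t)\|+(t-s)\sigma(I))$. So there is $\tau_0=\tau_0(b)\in\,]0,1/3]$ such that
\begin{equation}\label{local}
\sigma([s,t])\le C\big(\|w(s)\|+\|w(t)\|\big)\quad\text{if }t-s\le3\tau_0 .
\end{equation}
For each $i\ge1$ with $2i\tau_0<T$, let $t_i$ minimize $\|w\|$ on $U_i:=[(2i-1)\tau_0,2i\tau_0]$. These points, together with $0$ and $T$, form a grid whose cells have length at most $3\tau_0$. Let $\nu:=0$, and let $\mu(I)$ be the sum of $\sigma^2$ over the cells of $I$.

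\emph{Condition} (A1). We have $\|\int_Ig\|\le2\sigma(I)$ because $\dot z=-g$, and \eqref{p3} gives the bound on cells. If $t_i$ is interior to a block $I$, then $U_i\subseteq I$ and $\tau_0\|w(t_i)\|^2\le\int_{U_i}\|w\|^2$. By \eqref{local} and Proposition \ref{prop:kin},
\[
\mu(I)\le C\sigma(I)^2+C\int_I\|w\|^2\le C\sigma(I)^2 .
\]

\emph{Condition} (A2). Both $\max_I\|w\|^2$ and $\int_I\|w\|^2$ are at most $\mu(I)$. Let $y$ be a lowest point of $I$. Dividing \eqref{i4} by $a$ and integrating gives
\[
\|z(r')-y\|^2\le\|z(r)-y\|^2+3\mu(I)/|a|\qquad(r\le r'\text{ in }I).
\]
Thus Lemma \ref{lem:diam} applies to $x$ with $\omega=C\sqrt{\mu(I)}$.

\emph{Condition} (A3). By \eqref{norm} and \eqref{wg}, every $y\in x(J)$ satisfies
\[
\|P_V(y-x(s))\|\le\sigma(B)+C\int_J\|P_Vg\| .
\]
It is therefore enough to find a target $y\in x(J)$ for $B$ with
\begin{equation}\label{far}
\sigma(J)\le C\big(\|y-x(s)\|+\sigma(B)\big).
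\end{equation}
Let $y_0$ be a lowest point of $J$. If $a<0$, then $|a|\|z-y_0\|^2+\|w\|^2$ is nonincreasing on $J$ by \eqref{i4}, and $y=y_0$ works.

Suppose that $a>0$. Let $y_1=x(r_1)$ be a point of $x(J)$ farthest from $x(s)$. By \eqref{wx}, inequality \eqref{far} holds for $y_1$. If $y_1$ is a target for $B$, we are done. If $r_1\in B$, then $\sigma(J)\le C\sigma(B)$ and $y_0$ works. In the remaining case there is $r_0\in B$ with $r_0<r_1$ and $h(x(r_0))<h(y_1)$. Then \eqref{i2} and \eqref{i3} give
\[
\|w(r_1)\|\le\|w(r_0)\|,\qquad\|z(r_1)-y_0\|\le\|z(r_0)-y_0\| .
\]
Hence $\|y_1-x(s)\|\le2\|y_0-x(s)\|+2\sigma(B)$, and $y_0$ works again. This proves $(a)$.

\smallskip
\emph{Proof of $(b)$.} Translate so that $y=0$, and put $\Phi:=\|x\|+\|w\|$. By $(a)$, it suffices to prove $\Phi\le C\Phi(0)$ on $[0,T]$. For $a<0$ this follows from \eqref{i4}, so let $0<b<1$.

Fix $R>\Phi(0)$, a small $\delta\in\,]0,1[$ to be chosen below, and an integer $j_0>(1+2/\delta)^n$. Put $R_j:=\delta^{-j}R$. Suppose that $\Phi$ reaches $R_{j_0}$. For $0\le j\le j_0$, let $T_j$ be the first time at which $\Phi=R_j$, and define
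\[
H_j:=\Big\{p:h(p)\le\min_{[0,T_j]}h\circ x\Big\},\qquad S_j:=(R_j^{-1}H_j)\cap\B .
\]
The closed convex sets $H_j$ decrease and contain $0$, so the sets $S_j$ decrease too. For some $j<j_0$,
\begin{equation}\label{close}
S_j\subseteq S_{j+1}+\delta\B .
\end{equation}
Otherwise $\B$ would contain $j_0$ points more than $\delta$ apart, contrary to Lemma \ref{lem:geo}$(i)$.

Apply the construction of Subsection \ref{sub:kin} on $I:=[0,T_{j+1}]$, and write $D:=R_{j+1}$. Every $p_k$ is within $\delta D$ of $H_{j+1}$. Indeed, if $s_k\le T_j$, then $\|p_k\|\le\delta D$. If $s_k>T_j$, then $p_k\in H_j\cap D\B$, so $p_k/D\in S_j$ and \eqref{close} applies.

All points of $H_{j+1}$ are targets for $I$. Hence \eqref{xi} gives $\xi_k\le2\delta D$, while \eqref{xi} and $(a)$ give $\sum_k\xi_k\le CD$. Thus $\Xi\le C\delta D^2$. Since $\Phi(0)\le\delta D$, Lemma \ref{lem:rec} yields
\[
\max_I\|w\|^2+\int_I\|w\|^2\le C\delta D^2 .
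\]
Integrating \eqref{i4} with $y=0$ gives $\max_I\|z\|^2\le C\delta D^2$ as well. Therefore $D=\Phi(T_{j+1})\le C\sqrt\delta\,D$, which is false for a suitable $\delta=\delta(n,b)$. We conclude that $\Phi<\delta^{-j_0}R$, and let $R\downarrow\Phi(0)$.

\smallskip
Finally, suppose that $h$ has a minimizer. By $(b)$ and \eqref{wg}, every maximal solution is bounded, hence global. Its length is finite, so $x(t)$ converges. The limit is critical because $\|\nabla h(x(\cdot))\|$ is integrable.
\end{proof}

\begin{remark}
\begin{itemize}
\item[$(i)$] The constant must depend on both of its arguments. For $h(x)=\alpha x^2/(2\beta)$ on $\R$, the damping ratio of \eqref{DIN} is $\sqrt{\alpha\beta}$, so $C$ is at least of order $(\alpha\beta)^{-1/2}$ as $\alpha\beta\to0$. For $\alpha\beta=1$ and $v(0)=0$, system \eqref{first} is a gradient flow, and diagonal quadratics with widely separated eigenvalues show that $C\ge\sqrt n$.
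\item[$(ii)$] The system with implicit Hessian damping, $\ddot x+\alpha\dot x+\nabla h(x+\beta\dot x)=0$, studied in \cite{GSH}, is also covered. Indeed, the pair $(x+\beta\dot x,(1-\alpha\beta)\dot x)$ solves \eqref{first}, and $\alpha\int\|\dot x\|\le\|\dot x(0)\|+\int\|\nabla h(x+\beta\dot x)\|$.
\end{itemize}
\end{remark}

\subsection{Exponential Convergence}\label{sub:exp}

Theorem \ref{thm:main} can be restarted at any time with the same constant. This turns an error bound into a rate.

\begin{corollary}\label{cor:exp}
Let $h$ be $C^1$ and strongly quasiconvex with modulus $\gamma>0$. More generally, let $h$ be $C^1$ and quasiconvex, with $S:=\argmin h\ne\emptyset$ and $\|\nabla h(x)\|\ge\frac\gamma2\dist(x,S)$ for all $x$. Then, for all $\alpha,\beta>0$, every solution of \eqref{first} satisfies
\[
\dist(x(t),S)+\frac{\|v(t)\|}\alpha\le C\Big(\dist(x(0),S)+\frac{\|v(0)\|}\alpha\Big)\exp\Big(-\frac{c\,\alpha\gamma}{\alpha^2+\gamma}\,t\Big),
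\]
where $C,c>0$ depend only on $n$ and $\alpha\beta$. The values $h(x(t))$ converge to $\min h$ with at least the same exponent.
\end{corollary}

\begin{proof}
A $C^1$ strongly quasiconvex function has a unique minimizer (see \cite[Lemma 1]{HLMV}), and \eqref{qcx} gives the error bound.

In the normalized variables, put $\Phi:=\dist(x,S)+\|w\|$ and $\Theta:=1+\alpha^2/\gamma$. The error bound becomes $\dist(x,S)\le2\alpha^2\|g\|/\gamma$. Theorem \ref{thm:main}, applied from time $t$, and \eqref{wg} give
\[
\sup_{s\ge t}\Phi(s)\le C_1\Phi(t),\qquad\int_t^\infty\Phi\le C_1\Theta\,\Phi(t).
\]
Hence $T\Phi(t+T)\le C_1\int_t^{t+T}\Phi\le C_1^2\Theta\,\Phi(t)$ for all $T>0$. With $T:=eC_1^2\Theta$ we get $\Phi(t+T)\le\Phi(t)/e$, and so $\Phi(t)\le eC_1\Phi(0)e^{-t/T}$. Returning to the original time proves the estimate. The last assertion holds because $h$ is Lipschitz on bounded sets.
\end{proof}

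\begin{remark}
The exponent in \cite[Theorem 5]{HLMV} is $\alpha\kappa/(\kappa+2)$, subject to $\alpha^2\le\gamma(\kappa+2)^2/(8\kappa)$. It is explicit and independent of $n$, but it is at most $\sqrt{\gamma\kappa/8}$ and thus vanishes with the constant $\kappa$ of \eqref{quasar}. With $\alpha=\sqrt\gamma$ and $\alpha\beta$ fixed, Corollary \ref{cor:exp} gives the exponent $c\sqrt\gamma$ on the whole class, at the price of a dependence on $n$. It applies in particular to \cite[Examples 9 and 12]{HLMV}, for which \eqref{quasar} fails globally for every $\kappa>0$.
\end{remark}

\subsection{Necessity of the Hessian Term}

When $\beta=0$, a very thin wall can deliver a large impulse. We use this to drive a trajectory along an almost square spiral with nonsummable sides.

\begin{theorem}\label{thm:counter}
For every $\alpha>0$ and $n\ge2$, there are a $C^1$ quasiconvex function $h:\R^n\to\R$ and a solution of \eqref{HBF} that converges to a minimizer of $h$ and has infinite length.
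\end{theorem}

\begin{proof}
By rescaling and adding idle variables, we may take $\alpha=1$ and work in $\R^2=\mathbb C$, with imaginary unit $\mathrm i$.

\smallskip
\emph{The spiral.} For $k\ge3$, put
\[
\ell_k:=\frac1{k\log k},\quad\delta_k:=\frac{\ell_k-\ell_{k+1}}{20},\quad\eta_k:=2^{-k}\delta_k,\quad d_k:=\mathrm i^ke^{\mathrm i\eta_k}.
\]
The sequence $\delta_k$ decreases, $\ell_k^2/\delta_k\to0$, and $\omega_k:=\ip{d_k}{d_{k+1}}=\sin(\eta_k-\eta_{k+1})>0$. Let $z_3:=0$ and $z_{k+1}:=z_k+\ell_kd_k$. This sequence converges, by the alternating series test and the summability of $\eta_k$. Moreover,
\begin{equation}\label{margin}
\ip{d_j}{z_k-z_j}\ge3(\delta_j+\dots+\delta_k)\qquad(3\le j<k).
\end{equation}
To see this, first replace every $\eta_m$ by $0$. The left side becomes $\ell_j-\ell_{j+2}+\ell_{j+4}-\cdots$, with indices below $k$. Pairing consecutive terms bounds it from below by
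\[
20\sum_{m\ge0,\ j+4m<k}\delta_{j+4m}\ge4(\delta_j+\dots+\delta_k).
\]
Restoring the angles changes it by at most $4\ell_j\eta_j\le\delta_j$.

\smallskip
\emph{The walls.} We construct times $t_k$ at which the velocity $u_k:=\dot x(t_k)$ and the position $p_k:=x(t_k)$ satisfy
\begin{equation}\label{state}
p_k+u_k=z_k,\qquad c_k:=\ip{u_k}{d_k}>0,\qquad\|u_k\|\le\delta_k\omega_k .
\end{equation}
Start with $t_3:=0$, $u_3:=\delta_3\omega_3d_3$ and $p_3:=-u_3$. Given the data up to index $k$, define
\[
K_k:=\{p:\ip{d_j}{p-p_j}\ge\delta_j+\dots+\delta_k\ \text{ for }3\le j\le k\}.
\]
With $K_2:=\R^2$, we have $K_k+\delta_k\B\subseteq K_{k-1}$. By \eqref{margin} and \eqref{state}, the constraints with $j<k$ hold at all points within $\delta_k$ of the segment $[z_k,z_{k+1}]$.

Choose a smooth nondecreasing $\chi:\R\to[0,1]$ with $\chi(0)=0$, $\chi(\delta_k)=1$, and with $\chi'\le2/\delta_k$ compactly supported in $]0,\delta_k[$. Take it so close to $s/\delta_k$ on $[0,\delta_k]$ that
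\[
U(s):=c_k-s+\ell_k\chi(s)>0\qquad(0\le s<c_k+\ell_k).
\]
The function $f:=U(U'+1)=\ell_k\chi'U$ satisfies $0\le f\le3\ell_k^2/\delta_k$. Set
\[
h_k(p):=\int_0^{\dist(p,K_k)}f(\delta_k-r)\,dr .
\]
This function is $C^1$ and quasiconvex. It vanishes on $K_k$ and equals its maximum $M_k\le3\ell_k^2$ wherever $\dist(\cdot,K_k)\ge\delta_k$.

\smallskip
\emph{The trajectory.} For $t\ge t_k$, let $\dot s=U(s)$ with $s(t_k)=0$, and put
\[
x(t):=p_k+s(t)d_k+(1-e^{t_k-t})(u_k-c_kd_k).
\]
Then $\dot x(t_k)=u_k$, $\ddot x+\dot x=f(s)d_k$, and $x(t)\to z_{k+1}$. The point $x(t)$ stays within $\|u_k\|\le\delta_k$ of $[z_k,z_{k+1}]$. While $s<\delta_k$, the same is true of $x+(\delta_k-s)d_k$, which is therefore the projection of $x$ onto $K_k$. Once $s\ge\delta_k$, we have $x\in K_k$ and $x+\dot x=z_{k+1}$. In both cases,
\begin{equation}\label{piece}
\ddot x+\dot x+\nabla h_k(x)=0,\qquad x\in K_{k-1}.
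\end{equation}

Let $\varphi(t):=\ip{d_{k+1}}{z_{k+1}-x(t)}$. While $s\le\delta_k$, we have $\varphi\ge(\ell_k-2\delta_k)\omega_k>0$, and afterwards $\dot\varphi=-\varphi$. Choose $t_{k+1}\ge t_k+1$ so large that $s(t_{k+1})\ge\delta_k$, that \eqref{state} holds for $k+1$, and that $\varphi(t_{k+1})=\min_{[t_k,t_{k+1}]}\varphi$. Keep the above formula for $x$ on $[t_k,t_{k+1}]$ and continue the induction. On this interval $\ip{d_{k+1}}{x-p_{k+1}}\le0$, so
\begin{equation}\label{outside}
\dist(x(t),K_{k+1})\ge\delta_{k+1}.
\end{equation}

\emph{The function.} Let $h:=\sum_{k\ge3}h_k$. The series converges uniformly. The gradient of $h_k$ vanishes outside $K_{k-1}\setminus K_k$ and is bounded by $3\ell_k^2/\delta_k\to0$. These sets are disjoint, so the series of gradients converges uniformly and $h$ is $C^1$.

On $K_{k-1}\setminus K_k$ we have $h=h_k+\sum_{j>k}M_j$. Consequently, each nonempty sublevel set of $h$ is a sublevel set of some $h_k$, or is $\bigcap_kK_k$. Thus $h$ is quasiconvex. It attains its minimum $0$ on $\bigcap_kK_k$, which contains $\lim_kz_k=\lim_{t\to\infty}x(t)$.

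By \eqref{piece} and \eqref{outside}, $\nabla h(x)=\nabla h_k(x)$ on $[t_k,t_{k+1}]$, so $x$ solves \eqref{HBF}. Its length is at least
\[
\sum_k\|p_{k+1}-p_k\|\ge\sum_k(\ell_k-2\delta_k)=+\infty .\qedhere
\]
\end{proof}

\begin{remark}
Ryu's example \cite{Ryu} also gains differentiability from a logarithmic factor. Its mechanism is different: it uses the slow decay of angular momentum under the vanishing damping $3/t$. In Theorem \ref{thm:counter} the friction is constant, and momentum is supplied anew at each corner.
\end{remark}

\section{Methods with Hessian Correction}\label{sec:alg}

In this section, $h$ is quasiconvex, $\nabla h$ is $L$-Lipschitz, and $\overline x\in\argmin h$. The two methods of \cite{HLMV} are
\begin{equation}\label{alg}
\left\{
\begin{aligned}
y_k&=x_k+\alpha(x_k-x_{k-1})-\theta\big(\nabla h(x_k)-\nabla h(x_{k-1})\big),\\
x_{k+1}&=y_k-\beta\nabla h(u_k),
\end{aligned}\right.
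\end{equation}
with $u_k=x_k$ for the Heavy Ball method and $u_k=y_k$ for the Nesterov method. As in that paper, $\alpha\ge0$ now denotes the momentum, $\theta\ge0$ the Hessian correction, and $\beta>0$ the step size.

\subsection{A Criterion for Lipschitz Gradients}

We first adapt Proposition \ref{prop:crit} to processes with a decreasing energy.

\begin{proposition}\label{prop:smooth}
Let $u:[0,\infty[\,\to\R^n$ be continuous, or constant on each $[k,k+1[$. Put $g:=\nabla h\circ u$ and $z(t):=z_0-\int_0^tg$. Suppose that there are a constant $A_0$, numbers $\ell_k\ge0$ and $E_k$, and points $p_k$ such that, for all $k\ge1$ and $t\in[k-1,k]$,
\begin{gather}
\|z(t)-u(t)\|+\|g(t)\|+\|p_k-u(k)\|\le A_0\ell_k,\label{b1}\\
h(p_k)\le E_k\le h(p_k)+A_0\ell_k^2,\qquad E_k\le E_{k-1}-\ell_k^2 .\label{b2}
\end{gather}
Then $\int_0^\infty\|g\|\le C(n,A_0,L)\big(\|z_0-\overline x\|+\sqrt{E_0-h(\overline x)}\big)$.
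\end{proposition}

\begin{proof}
We apply Proposition \ref{prop:crit} to $u$ on the integer grid of $[0,T]$. For $I=[i,j]$, set
\[
\sigma(I):=\diam u(I)+\max_{i<k\le j}\ell_k,\qquad\mu(I):=\sum_{i<k\le j}\ell_k^2,\qquad\nu:=0 .
\]
By \eqref{b1}, the set $u(I)$ and the points $p_{i+1},\dots,p_j$ lie in a ball of radius $C\sigma(I)$ on which $\|\nabla h\|\le C\sigma(I)$. On this ball $h$ varies by at most $C\sigma(I)^2$. Hence \eqref{b2} gives
\[
\mu(I)\le\ell_{i+1}^2+E_{i+1}-E_j\le C\sigma(I)^2 .
\]
The rest of (A1) follows from \eqref{b1}.

If $y$ is a target for $I$, then $\frac{d}{dt}\|z-y\|^2\le2\|g\|\|z-u\|$ a.e.\ on $I$, so
\begin{equation}\label{fej}
\|z(r')-y\|^2\le\|z(r)-y\|^2+C\mu(I)\qquad(r\le r'\text{ in }I).
\end{equation}
Taking a lowest point and using \eqref{b1} and Lemma \ref{lem:diam} proves (A2).

For (A3), let $B=[i,j]\subseteq J=[i,l]$ and $D:=\sigma(J)$. If $y$ is a lowest point of $J$, the same argument and $\dot z=-g$ give
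\[
D\le2\dist(y-u(i),V)+2\int_J\|P_Vg\|+C_1\sqrt{\mu(J)} .
\]
This $y$ works if $C_1\sqrt{\mu(J)}\le D/2$. It also works if $\sigma(B)\ge c_0D$, where $c_0$ is a small constant fixed below. In the remaining case, for all $t\in B$,
\[
h(p_l)\le E_j+\mu(B)-\mu(J)\le h(u(t))+Cc_0^2D^2-\frac{D^2}{4C_1^2}\le h(u(t))-\frac{D^2}{8C_1^2},
\]
provided that $c_0$ is small enough. Since $\|\nabla h\|\le CD$ on $p_l+D\B$, a whole ball $p_l+cD\B$ consists of targets for $B$. As $V\ne\R^n$, this ball contains a point $y$ with $\dist(y-u(i),V)\ge cD$, and (A3) follows.

Thus $\int_0^T\|g\|\le C\sigma([0,T])$. Finally, $\mu([0,T])\le E_0-h(\overline x)$, and \eqref{fej} with $y=\overline x$ bounds $\sigma([0,T])$ as required.
\end{proof}

In particular, the example of Theorem \ref{thm:counter} cannot have a Lipschitz gradient.

\begin{corollary}
Every solution of \eqref{HBF} with friction $\alpha>0$ satisfies
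\[
\int_0^\infty\|\dot x\|\le C(n,L/\alpha^2)\big(\|x(0)-\overline x\|+\|\dot x(0)\|/\alpha\big).
\]
\end{corollary}

\begin{proof}
Use \eqref{norm} with $b=0$. Take $u=x$, $z=x+w$, $p_k=x(k)$,
\[
E_k=h(x(k))+\tfrac12\|w(k)\|^2,\qquad\ell_k^2=\int_{k-1}^k\|w\|^2 .
\]
By \eqref{i2}, $E_k=E_{k-1}-\ell_k^2$. On $[k-1,k]$, the function $g$ varies by at most $C\ell_k$. Hence $w(k-1+r)$ differs from $w(k-1)-rg(k-1)$ by at most $C\ell_k$ for $r\in[0,1]$. This affine function therefore has $L^2$ norm at most $C\ell_k$, and so do its coefficients. Now \eqref{b1} and \eqref{b2} follow, and Proposition \ref{prop:smooth} and \eqref{wg} give the result.
\end{proof}

\subsection{Heavy Ball and Nesterov Methods}

\begin{theorem}\label{thm:alg}
Put $q:=\alpha+\theta L$. For the Heavy Ball method, assume $q+\beta L/2<1$. For the Nesterov method, assume $\beta L\le1$ and $(1+\beta L)q^2<1$. Then the sequence generated by \eqref{alg} satisfies
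\[
\sum_{k\ge0}\|x_{k+1}-x_k\|\le C\big(\|x_0-\overline x\|+\|x_0-x_{-1}\|\big),
\]
where $C$ depends only on $n$, $\alpha$, $\theta L$ and $\beta L$.
\end{theorem}

\begin{proof}
In both cases $\alpha\le q<1$. Multiplying $h$ by a positive constant and dividing $\beta,\theta$ by it, we may assume $\beta=1-\alpha$. Write $d_k:=x_k-x_{k-1}$ and $m_k:=y_k-x_k$. Then
\begin{equation}\label{dm}
\|m_k\|\le q\|d_k\|,\qquad\beta\nabla h(u_k)=m_k-d_{k+1}.
\end{equation}
The points
\[
z_k:=x_k+\frac{\alpha d_k+\theta\nabla h(x_{k-1})}{1-\alpha}
\]
satisfy $z_{k+1}=z_k-\nabla h(u_k)$.

For the Heavy Ball method, the descent lemma and \eqref{dm} give
\[
\beta\big(h(x_{k+1})-h(x_k)\big)\le\frac q2\|d_k\|^2-\Big(1-\frac{\beta L}2-\frac q2\Big)\|d_{k+1}\|^2 .
\]
For the Nesterov method, expanding both $h(x_{k+1})$ and $h(x_k)$ at $y_k$ gives
\begin{align*}
\beta\big(h(x_{k+1})-h(x_k)\big)&\le\ip{m_k-d_{k+1}}{d_{k+1}}+\frac{\beta L}2\big(\|d_{k+1}-m_k\|^2+\|m_k\|^2\big)\\
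&\le\frac{(1+\beta L)q^2}2\|d_k\|^2-\frac12\|d_{k+1}\|^2 .
\end{align*}
In either case, $h(x_{k+1})-h(x_k)\le c_1\|d_k\|^2-c_2\|d_{k+1}\|^2$ with $0\le c_1<c_2$. Hence \eqref{b2} holds for $p_k:=x_k$ and
\[
E_k:=h(x_k)+\frac{c_1+c_2}2\|d_k\|^2,\qquad\ell_k^2:=\frac{c_2-c_1}2\big(\|d_{k-1}\|^2+\|d_k\|^2\big).
\]

Let $u(t):=u_{\lfloor t\rfloor}$, so that $z(t)$ interpolates the points $z_k$. The points $x_{k-2},x_{k-1},x_k,u_{k-1},u_k$ lie within $C\ell_k$ of one another. By \eqref{dm} and Lipschitz continuity, $\|\nabla h\|\le C\ell_k$ at all of them. This gives \eqref{b1}.

Since $\nabla h(\overline x)=0$, Proposition \ref{prop:smooth} yields
\[
\sum_{k\ge0}\|\nabla h(u_k)\|\le C\big(\|x_0-\overline x\|+\|d_0\|\big).
\]
It remains to sum the inequalities $\|d_{k+1}\|\le q\|d_k\|+\beta\|\nabla h(u_k)\|$.
\end{proof}

\begin{remark}
For strongly quasiconvex functions, finite length follows from the linear rates of \cite[Theorems 13 and 17]{HLMV}, but the resulting bounds blow up as $\gamma/L\to0$. Theorem \ref{thm:alg} shows that, for fixed $n$, $\alpha$, $\theta L$ and $\beta L$, the length stays bounded, and that $\gamma=0$ is allowed.
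\end{remark}

\section{Conclusions}\label{sec:concl}

Any positive amount of Hessian-driven damping gives an inertial system the property that Manselli and Pucci proved for the gradient flow: a length bound that is uniform over all quasiconvex functions. Without it, the length can be infinite. The uniform bound also yields exponential convergence for all $C^1$ strongly quasiconvex functions, and the criterion behind it gives finite length for the two associated algorithms.

The constant produced by our induction is very large, and its optimal dependence on $n$ and $\alpha\beta$ is not known. We also leave open whether the constant in Theorem \ref{thm:alg} can be kept bounded as the momentum tends to one with a suitably scaled Hessian correction.

\end{document}
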